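# On the smallest coarse level for high-order multilevel minimization of semilinear energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order multilevel methods save work only at the iterations in which a gradient test admits the coarse level. We ask how small a linear coarse space can be if this test is never to fail above a tolerance $\epsilon$. We consider possibly nonconvex semilinear elliptic energies on a cube of side $D$ in $\mathbb R^d$. The coefficients are merely measurable in space, the reaction term is analytic on an interval to which a maximum principle confines the solutions, and one coarse space must serve all small piecewise constant loads. For $d\ge3$ we show that dimension
$$D^d\exp\Big(O\big(\log^{\frac{d-1}{2d-1}}(D/\epsilon)\big)\Big)$$
is enough. For $d=2$ the same holds with an additional factor $(\log\log(D/\epsilon))^{1/3}$ in the exponential. In the worst case over the class, the exponent $\frac{d-1}{2d-1}$ cannot be lowered, even for strongly convex energies. The best coarse spaces therefore converge faster than any algebraic rate, but the exponential convergence known for linear problems is lost. For smooth reaction terms, when $d=2$, or $d=3$ and $q\le5$, adaptive regularization of order $q$ keeps its $O(\epsilon^{-(q+1)/q})$ complexity without any fine-level step. The cost of constructing the coarse level is not estimated.

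## 1 Introduction

Adaptive regularization of order $q$ (AR$q$) finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-(q+1)/q})$ iterations [5]. Each iteration minimizes a regularized polynomial in all the variables. To lower this cost, Calandra, Gratton, Riccietti and Vasseur [6] introduced the multilevel methods MAR$q$, which follow the recursive scheme of [11] and compute some steps in a space of lower dimension. A coarse step is permitted when the restricted gradient is a large enough fraction of the full gradient. Otherwise the expensive fine step must be taken.

The analysis in [6] does not control how often this happens. In the experiments reported there, on the equation $-\Delta u+e^u=g$, three to five iterations per run remain on the fine level. Recent rate results for multilevel Newton methods still involve a condition on the proportion of fine iterations [22]. This leads to the question studied here: *what is the smallest coarse space on which a fine step is never required?*

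The closest results come from numerical homogenization. For linear equations with rough coefficients, local solutions can be approximated to accuracy $\epsilon$ by spaces of dimension polylogarithmic in $1/\epsilon$ [1, 4]; see [13] for a recent sharpening. For semilinear equations and energies, the a priori estimates that we know for problem-adapted linear spaces are algebraic [12, 14, 15], so they require a power of $1/\epsilon$ unknowns. Local spaces for nonlinear problems are trained numerically in [21]. Nonlinear coarse manifolds are analysed in [17], but these are evaluated through local fine-scale problems. One can also expand the solutions globally in the parameters that describe them, in the spirit of [8]. The number of parameters, which is proportional to the volume, then enters the exponent of the dimension. We seek a dimension proportional to the volume.

**Our contributions.** We work under Assumption 1 below, which asks for uniform ellipticity, a maximum principle and analyticity in the unknown. It requires no spatial smoothness, convexity or nondegeneracy of critical points. Put
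$$\omega(t)=t^{\frac{d-1}{2d-1}}\quad(d\ge3),\qquad \omega(t)=(t\log t)^{1/3}\quad(d=2).$$

* Theorem 1 shows that the local solutions with values in the interval of analyticity, whatever their boundary values, lie within $\epsilon$ of a space of dimension $\exp(C\omega(\log\frac1\epsilon))$.
* Theorem 2 gives a coarse space of dimension $D^d\exp(C\omega(\log\frac D\epsilon))$ on which the test of [6] never fails above the tolerance, for any admissible load.
* Theorem 3 gives a finite-sum coarse function whose approximate critical points are approximate critical points of the fine problem. Under the smoothness and dimension restrictions stated in the abstract, it also gives the complexity bound for AR$q$.
* Theorem 4 proves the lower bound $\exp(c\log^{(d-1)/(2d-1)}\frac1\epsilon)$. The hard instance depends on $\epsilon$ and has $D\le\log\frac1\epsilon$.

In three dimensions, the worst-case error of the best local space of dimension $n$ is thus $\exp(-\Theta(\log^{5/2}n))$. In two dimensions the power of $\log n$ is $3$, up to a factor $\log\log n$. To our knowledge both bounds are new. The main idea of the upper bound is to turn the nonlinear passage from each length scale to the next into an infinite matrix. Singular value estimates can then be multiplied across scales.

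Section 2 describes the problem. Section 3 proves the local approximation theorem, and Section 4 builds the coarse level from it. Section 5 contains the lower bound, and Section 6 concludes.

## 2 Multilevel methods for semilinear energies

### 2.1 The problem class

Let $d\ge2$ and $D\ge1$ be integers, let $\Omega=(0,D)^d$, and fix $\gamma\in(0,1/4]$.

**Assumption 1.** The symmetric matrix $A(x)$ and the real function $\varphi(x,t)$ are measurable in $x$, and for every $x$:

1. $\gamma I\preceq A(x)\preceq\gamma^{-1}I$;
2. $\varphi(x,\cdot)$ is $\gamma^{-1}$-Lipschitz on $\mathbb R$, and $|\varphi(x,\cdot)|\le1-2\gamma$;
3. $\varphi(x,\cdot)$ agrees on $[-1,1]$ with a function that is holomorphic and bounded by $\gamma^{-1}$ on $\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<\gamma\}$.

We equip $\mathcal V=H_0^1(\Omega)$ with the inner product $a(u,v)=\int_\Omega(A\nabla u\cdot\nabla v+uv)$ and its norm $\|\cdot\|$. Lebesgue norms carry a subscript. A *load* is a function $g$ that is constant on each unit lattice cube and satisfies $|g|\le\gamma$. The objective function is
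$$f_g(u)=\tfrac12\|u\|^2+\int_\Omega\Phi(x,u)-\int_\Omega gu,\qquad \Phi(x,t)=\int_0^t\varphi(x,s)\,ds .$$
Write $\mathcal L=-\operatorname{div}(A\nabla\,\cdot)$ and $\varphi(u)=\varphi(\cdot,u(\cdot))$. Let $\mathcal K=(\mathcal L+1)^{-1}$, with Dirichlet boundary conditions. The energy estimate and the maximum principle give
$$\|\mathcal Ky\|\le\|y\|_2,\qquad\|\mathcal Ky\|_\infty\le\|y\|_\infty. \tag{1}$$
The gradient in $\mathcal V$ is $\nabla f_g(u)=u+\mathcal K(\varphi(u)-g)$. In particular, every critical point satisfies $|u|\le1$.

**Remark 1.** Consider an equation $\mathcal Lu+b(x,u)=0$, where $b(x,\cdot)$ is holomorphic and bounded near $[-1,1]$ uniformly in $x$, and $\pm b(x,\pm1)\ge b_0>0$. Take a perfect square $\mu\ge\sup|\partial_tb|$ and dilate the domain by $\sqrt\mu$. The function $\varphi=b/\mu-t$ is nonincreasing on $[-1,1]$, so $|\varphi|\le1-b_0/\mu$ there. After a smooth bounded extension, Assumption 1 holds for some $\gamma$, and the solutions with $|u|\le1$ are unchanged.

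Up to a scaling of $u$, this covers heterogeneous Allen–Cahn equations, for which $D$ is the size of the domain in units of the interface width. It also covers $-\Delta u+e^u=g_0$ with $0<\inf g_0\le\sup g_0<\infty$, which includes the test problem of [6].

### 2.2 Acceptance of the coarse level

Let $W\subset\mathcal V$ be a finite-dimensional space. The prolongation is the inclusion, and the restriction $R$ is its adjoint, the orthogonal projection onto $W$. In [6] a coarse step at $w$ is permitted when
$$\|R\nabla f_g(w)\|\ge\kappa\|\nabla f_g(w)\| \tag{2}$$
and $\|R\nabla f_g(w)\|$ exceeds a coarse tolerance.

**Definition 1.** The space $W$ is *$(\kappa,\epsilon)$-sufficient* if (2) holds for every load $g$ and every $w\in W$ with $\|\nabla f_g(w)\|>\epsilon$.

Suppose that $W$ is sufficient. Start MAR$q$ in $W$, with coarse function $f_g|_W$ and coarse tolerance $\kappa\epsilon$. The coherence corrections of [6] then vanish, and a single recursive call returns a point with $\|\nabla f_g\|\le\epsilon$. The same is true if the fine level is any Galerkin space containing $W$.

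We let the load vary so that a coarse space cannot simply contain one precomputed minimizer.

## 3 Local approximation of the solution set

In this section $B_\rho$ is a ball of radius $\rho$, Assumption 1 holds on $B_2$, and $Q\subset L^\infty(B_2)$ is a finite-dimensional space of right-hand sides. Constants depend only on $d$, $\gamma$ and $\dim Q$. Function spaces are complexified where necessary, and restrictions to smaller balls are implicit.

### 3.1 Preliminaries and notations

We use three standard elliptic estimates [10, Chapter 8].

* **(E1)** If $\mathcal Lh=0$ in $B_\rho(x)$, then $|h(x)|\le C\rho^{-d/2}\|h\|_{L^2(B_\rho(x))}$.
* **(E2)** The Dirichlet solution operator of $\mathcal L$ on $B_\rho$ has norm at most $C\rho^2$ on $L^\infty$.
* **(E3)** There is $\alpha\in(0,1)$ such that $|u|,|\mathcal Lu|\le4$ on $B_2$ implies $|u(x)-u(y)|\le C|x-y|^\alpha$ on $B_{3/2}$.

Let $s_1(T)\ge s_2(T)\ge\dots$ be the singular values of a compact operator between Hilbert spaces. The Hölder and triangle inequalities for Schatten classes [20] give
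$$\sum_j s_j(T_J\cdots T_1)^{p/J}\le\prod_{i=1}^J\Big(\sum_js_j(T_i)^p\Big)^{1/J}\qquad(p>0), \tag{3}$$
$$\sum_js_j(M)^p\le\sum_{\mu,\nu}|M_{\mu\nu}|^p\qquad(0<p\le1), \tag{4}$$
where $M$ is a matrix acting on $\ell^2$.

The first lemma concerns linear equations and is not claimed as new (compare [13]). Its proof uses the trace estimate of Li [18].

**Lemma 1.** *Let $B_\rho\subset B_2$ and $0<\theta<1$. There is a linear map $S:L^\infty(B_\rho)\to L^\infty(B_{(1-\theta)\rho})$ of the form $Sh=\sum_j\sigma_j\lambda_j(h)e_j$, with $\sigma_j\ge0$, $\|\lambda_j\|\le1$ and $\|e_j\|_\infty\le1$, such that*
$$\sum_j\sigma_j^p\le C\theta^{-2d}p^{1-d}\qquad\text{for all }p\in(0,1],$$
*and $Sh=h$ whenever $h\in L^\infty\cap H^1_{\rm loc}$ and $\mathcal Lh\in Q$ on $B_\rho$.*

*Proof.* By scaling, let $\rho=1$. Let $\mathcal H_s$ be the closed subspace of $L^2(B_s)$ formed by the solutions of $\mathcal Lh=0$. By (E1), an orthonormal basis $(h_j)$ of $\mathcal H_s$ satisfies $\sum_j|h_j(x)|^2\le C(s-|x|)^{-d}$. Integrating, we see that for $s\le1$ the restriction $\mathcal H_s\to\mathcal H_{s-t}$ has squared Hilbert–Schmidt norm at most $Ct^{1-d}$.

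Write the restriction $T:\mathcal H_1\to\mathcal H_{1-\theta/2}$ as a product of $J=\lceil2/p\rceil$ such maps, with $t=\theta/(2J)$. Since $\|T\|\le1$, (3) gives
$$\sum_js_j(T)^p\le\sum_js_j(T)^{2/J}\le C(\theta p)^{1-d}.$$
By (E1), the left singular vectors of $T$ are bounded by $C\theta^{-d/2}$ on $B_{1-\theta}$. The singular value decomposition therefore has the required form on the space $X_0$ of bounded solutions of $\mathcal Lh=0$.

The space $X_0$ is closed and has codimension at most $\dim Q$ in $X=\{h\in L^\infty\cap H^1_{\rm loc}:\mathcal Lh\in Q\}$. Lifting an Auerbach basis of $X/X_0$ gives a linear decomposition $h=h_0+\sum_i\lambda_i(h)e_i$, with $h_0\in X_0$, $\|\lambda_i\|\le1$ and $\|e_i\|_\infty\le2$. This adds at most $\dim Q$ terms and changes only the constant. Finally, extend all the functionals to $L^\infty$ by the Hahn–Banach theorem. ∎

### 3.2 Passing from one scale to the next

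Fix $t_0\in[-1,1]$ and put $\beta=2/\gamma$. Let $N(v)=\sum_{k\ge0}b_k(x)v^k$ be the Taylor series of the holomorphic extension of $t_0+v+\varphi(x,t_0+v)$. Cauchy's estimate gives $|b_k|\le\beta^{k+1}$. Hence, on $\{\|v\|_\infty\le1/(2\beta)\}$, the map $N$ is bounded by $2\beta$ and is $4\beta^2$-Lipschitz. We study the equation
$$\mathcal Lv+N(v)\in Q. \tag{5}$$

Let $U_\delta(B)$ be the open ball of radius $\delta$ in complex $L^\infty(B)$. An *expansion* of a map $\Psi:U_\delta(B)\to L^\infty(B')$ is a series
$$\Psi(v)=\sum_j\sigma_j\psi_j(v)e_j,$$
where the $\sigma_j\ge0$ are summable, the $\psi_j$ are holomorphic with $|\psi_j|\le1$, and $\|e_j\|_\infty\le1$. Its *$p$-size* is $\sum_j\sigma_j^p$. Sizes add when expansions are added, and multiply when expansions are multiplied pointwise. Applying a linear operator $G$ multiplies the $p$-size by at most $\|G\|^p$.

**Lemma 2.** *There are $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $m\ge2$ be an integer, $0<p\le1$, $0<\rho\le\delta$, and*
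$$\delta^p\le c_1m^{-2d}p^{d-1}. \tag{6}$$
*Then there is a map $\Psi:U_\delta(B_\rho)\to L^\infty(B_{\rho/2})$ with an expansion whose $p'$-size is at most $C_1\delta^{p'}(p')^{1-d}$ for every $p'\in[p,1]$. Moreover, $\|\Psi(v)-v\|_\infty\le\rho^m$ on $B_{\rho/2}$ for every solution $v\in U_\delta(B_\rho)$ of (5).*

*Proof.* We use nested balls, as in [1, 4]. Let $B^i$ have radius $\rho(1-\frac i{4m})$ for $0\le i<m$, and let $B^m=B_{\rho/2}$. Let $S_i$ be the map of Lemma 1 from $B^i$ to $B^{i+1}$. We may take $\theta_i=1/(4m)$ for $i<m-1$, and $\theta_{m-1}=1/3$. Let $G_i$ be the Dirichlet solution operator on $B^i$.

Condition (6) implies $\delta\le c_1$. For small $c_1$ we thus have $\delta\le1/(2\beta)$ and, by (E2), $4\beta^2\|G_i\|\le\rho$. Define $\Psi^0=0$ and
$$\Psi^{i+1}(v)=S_i\big(v+G_iN(v)\big)-G_iN(\Psi^i(v))\qquad\text{on }B^{i+1}.$$

We show by induction that the $p'$-size $z_i$ of $\Psi^i$ is at most $1/(2\beta)$ for all $p'\in[p,1]$. The case $p'=1$ ensures that $N(\Psi^i(v))$ is defined. Since $\|v+G_iN(v)\|_\infty\le2\delta$, Lemma 1 expands the first term with size at most $C\theta_i^{-2d}(p')^{1-d}\delta^{p'}$. Multiplying out the power series expands $N(\Psi^i)$ with size at most $\sum_k\beta^{k+1}z_i^k\le2\beta$. The second term therefore has size at most $2\beta\delta^{p'}$. Altogether,
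$$z_{i+1}\le C\theta_i^{-2d}(p')^{1-d}\delta^{p'}.$$
By (6) this is at most $1/(2\beta)$ when $c_1$ is small. For $i=m-1$ it is the asserted bound for $\Psi=\Psi^m$. The expansions do not depend on $p'$.

If $v$ solves (5), then $S_i$ reproduces $v+G_iN(v)$. Hence
$$v-\Psi^{i+1}(v)=-G_i\big(N(v)-N(\Psi^i(v))\big)\qquad\text{on }B^{i+1}.$$
Each step reduces the error by the factor $4\beta^2\|G_i\|\le\rho$, and the initial error is less than $1$. ∎

### 3.3 Linearization across many scales

We now compose many maps from Lemma 2. Each one acts linearly on the monomials in the $\psi_j$. This is Carleman's linearization [7]. Estimates for the resulting matrices are familiar from the theory of holomorphic transfer operators [2].

**Theorem 1.** *Let Assumption 1 hold on $B_2$ and let $0<\epsilon\le1/10$. There is a real space $Y\subset L^\infty(B_1)$ with*
$$\log\dim Y\le C\,\omega(\log(1/\epsilon)),\qquad C=C(d,\gamma,\dim Q),$$
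*such that $u$ and $\varphi(u)$ are within $\epsilon$ of $Y$ in $L^\infty(B_1)$ whenever $u\in H^1(B_2)$ is real and*
$$|u|\le1,\qquad \mathcal Lu+u+\varphi(u)=g'\in Q,\qquad|g'|\le2. \tag{7}$$

*Proof.* **Parameters.** Let $J$ be a large integer and $m=J^2$. Put $p=J^{-1/(d-1)}$ if $d\ge3$, and $p=10J^{-1}\log J$ if $d=2$. For large $J$ we have $p\le1/4$ and $p^{1-d}\le J$, and (6) holds for all $\delta\le e^{-J}$. Set
$$\Gamma=(2^dC_1)^2,\qquad\delta_i=\Gamma^{\,i-J-1}e^{-J},\qquad\rho_i=2^{-i}\rho_0\qquad(0\le i\le J+1).$$
By (E3) we can choose $\rho_0=e^{-CJ}\le\delta_0$ so that every solution of (7) oscillates by at most $\delta_0/4$ on $B_{\rho_0}(x_0)$, for every $x_0\in B_1$.

Fix $x_0\in B_1$ and $t_0\in[-1,1]$, and consider the solutions with $|u(x_0)-t_0|\le\delta_0/4$. Then $v=u-t_0$ solves (5) on $B_{\rho_0}(x_0)$, and $|v|\le\delta_0/2$ there.

Let $U_i=U_{\delta_i}(B_{\rho_i}(x_0))$. For $0\le i\le J$, write the map of Lemma 2 on $U_i$ as
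$$\Psi_i(w)=\delta_{i+1}\sum_j\tau_{ij}^2\,\psi_{ij}(w)\,e_{ij},\qquad\tau_{ij}\ge0 .$$
Then
$$\sum_j\tau_{ij}\le\tfrac12,\qquad\sum_j\tau_{ij}^{2p'}\le C(p')^{1-d}\quad\text{for all }p'\ge p. \tag{8}$$
The first bound is Lemma 2 with $p'=1/2$, by the choice of $\Gamma$. The second is Lemma 2 when $p'\le1$. When $p'>1$, the first bound shows that the sum is at most $4^{-p'}$. In particular $\|\Psi_i\|_\infty\le\delta_{i+1}/4$, so $\Psi_i$ maps $U_i$ into $U_{i+1}$.

**Following a solution.** Put $v_0=v$ and $v_{i+1}=\Psi_i(v_i)$. By Cauchy's estimate, $\Psi_i$ is $\Gamma$-Lipschitz on the closed ball of radius $\delta_i/2$, which contains both $v$ and $v_i$. Lemma 2 gives $\|v_{i+1}-v\|_\infty\le\Gamma\|v_i-v\|_\infty+e^{-J^3}$, each norm being taken on the corresponding ball. Hence
$$\|v_{J+1}-v\|_\infty\le\Gamma^{J+1}e^{-J^3}. \tag{9}$$

**Linearization.** Let $F$ be a bounded holomorphic map from $U_{i+1}$ into a Banach space. By (8), the map
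$$z\mapsto F\Big(\delta_{i+1}\sum_j\tau_{ij}z_je_{ij}\Big)$$
is defined for $\sup_j|z_j|\le1$. Its Taylor coefficients $c_\nu(F)$, indexed by finitely supported multi-indices, have norm at most $\sup\|F\|$. Substituting $z_j=\tau_{ij}\psi_{ij}(w)$ gives
$$F(\Psi_i(w))=\sum_\nu c_\nu(F)\,\tau_i^\nu\,\psi_i(w)^\nu . \tag{10}$$
To justify this, first keep finitely many variables. Then pass to the limit, using the continuity of $F$ and the bound $\sum_\nu\tau_i^\nu=\prod_j(1-\tau_{ij})^{-1}\le2$.

Define the vector $\mathbf a_i(w)=(\tau_i^{\nu/2}\psi_i(w)^\nu)_\nu\in\ell^2$, whose norm is at most $\sqrt2$. For $i<J$, apply (10) to each component of $\mathbf a_{i+1}$. We obtain a matrix $M_i$, independent of $w$, with
$$\mathbf a_{i+1}(\Psi_i(w))=M_i\,\mathbf a_i(w),\qquad|(M_i)_{\mu\nu}|\le\tau_{i+1}^{\mu/2}\tau_i^{\nu/2}.$$
For $i=J$, apply (10) to $F(w)=(w,N(w))$. This gives a linear map $\Lambda:\ell^2\to L^\infty\times L^\infty$ of norm at most $C$ such that
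$$\big(v_{J+1},N(v_{J+1})\big)=\Lambda M\,\mathbf a_0(v),\qquad M=M_{J-1}\cdots M_0. \tag{11}$$

**Singular values.** By (8),
$$\log\sum_\nu\tau_i^{2p\nu}=\sum_{k\ge1}\frac1k\sum_j\tau_{ij}^{2kp}\le Cp^{1-d}\sum_{k\ge1}k^{-d}\le C_2J .$$
Inequality (4) yields $\sum_js_j(M_i)^{4p}\le e^{2C_2J}$. Inequality (3) then yields
$$\sum_js_j(M)^{4p/J}\le e^{2C_2J}.$$
With $n=\lceil e^{(2C_2+1)J}\rceil$ it follows that $s_n(M)\le e^{-J^2/(4p)}$.

Replace $M$ in (11) by its best approximation of rank $n$, and use (9). For large $J$, the functions $u=t_0+v$ and $\varphi(u)=N(v)-u$ are within $e^{-J^2/(5p)}$ of a fixed complex space of dimension at most $2n+1$, uniformly on $B_{\rho_{J+1}}(x_0)$.

**Covering.** Let $t_0$ range over a $\delta_0/4$-net of $[-1,1]$, which has at most $e^{CJ}$ points. Partition $B_1$ into at most $e^{CJ}$ measurable sets, each contained in a ball $B_{\rho_{J+1}}(x_0)$. Restrict the spaces just constructed to these sets, extend them by zero, and take real and imaginary parts. Their sum $Y$ has dimension at most $e^{CJ}$ and gives the error $e^{-J^2/(5p)}$.

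Finally, $J^2/p$ equals $J^{(2d-1)/(d-1)}$ if $d\ge3$, and $J^3/(10\log J)$ if $d=2$. The choice $J=\lceil C\omega(\log(1/\epsilon))\rceil$ completes the proof. ∎

## 4 Construction of the coarse level

### 4.1 The coarse space

Approximating the critical points does not by itself prevent a nonconvex Galerkin problem from having spurious ones. We therefore approximate a larger set, parametrized by local averages. This is a reduction of Lyapunov–Schmidt type, related to the determining functionals of [9].

Fix $\kappa\in(0,1)$ and put $\vartheta=(1-\kappa)/3$. Let $Q$ be the space of functions that are constant on the lattice cubes of side $H$, where $1/H$ is an integer. Let $\Pi$ be the averaging projection onto $Q$.

**Lemma 3.** *One can choose $H$, depending only on $d,\gamma,\kappa$, so that*
$$\|z-\Pi z\|_2\le\gamma\vartheta\|z\|,\qquad\|\mathcal K(I-\Pi)y\|\le\gamma\vartheta\|y\|_2,\qquad\|\mathcal K(I-\Pi)y\|_\infty\le\gamma\|y\|_\infty$$
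*for all $z\in\mathcal V$ and $y\in L^\infty(\Omega)$.*

The proof is in the appendix. Let $\mathcal S$ be the set of $u\in\mathcal V$ that satisfy (7) on $\Omega$. It contains all critical points of all the $f_g$.

Extend these functions to $\mathbb R^d$ by odd reflection across the faces of $\Omega$. At each reflection we transform $A$ accordingly and replace $\varphi(x,t)$ by $-\varphi(x,-t)$. This preserves Assumption 1 and (7). Put
$$\delta=\gamma(1-\kappa)\epsilon/20,\qquad\epsilon'=\tfrac12\delta D^{-d/2}.$$
Cover $\Omega$ by $CD^d$ unit balls and apply Theorem 1 on each with accuracy $\epsilon'$. Patching as before, we obtain a space $Y\supset Q$ with
$$\dim Y\le D^d\exp\big(C\omega(\log(D/\epsilon))\big), \tag{12}$$
such that $\varphi(u)$ is within $\epsilon'$ of $Y$ in $L^\infty(\Omega)$ for all $u\in\mathcal S$.

As in the ideal method of [19], define
$$W=\mathcal KY .$$
Every $u\in\mathcal S$ has the form $\mathcal K(g'-\varphi(u))$. By (1), $\operatorname{dist}(u,W)\le\delta$.

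Now let $g$ be a load and let $\bar\varphi\in Q$ satisfy $|\bar\varphi|\le1-2\gamma$. Consider the equation
$$u=\mathcal K\big(g-\bar\varphi-(I-\Pi)\varphi(u)\big). \tag{13}$$
By Lemma 3 its right-hand side is a $\vartheta$-contraction on $\mathcal V$, so there is a unique solution. By (1) and Lemma 3, $|u|\le(1-\gamma)+\gamma=1$. Also, $\mathcal Lu+u+\varphi(u)=g-\bar\varphi+\Pi\varphi(u)$ belongs to $Q$ and is bounded by $2$. Thus $u\in\mathcal S$. For $w\in W$ and $e=w-u$ we have
$$\nabla f_g(w)=e+\mathcal K\big(\varphi(w)-\varphi(u)+\Pi\varphi(u)-\bar\varphi\big),\qquad\|(I-R)e\|\le\delta. \tag{14}$$

Choose $\bar\varphi=\Pi\varphi(w)$. The second term of the gradient becomes $\mathcal K(I-\Pi)(\varphi(w)-\varphi(u))$, whose norm is at most $\vartheta\|e\|$. Hence $\|e\|\le\frac32\|\nabla f_g(w)\|$, and
$$\|(I-R)\nabla f_g(w)\|\le\delta+\tfrac{1-\kappa}2\|\nabla f_g(w)\| .$$
If $\|\nabla f_g(w)\|>\epsilon$, the right-hand side is at most $(1-\kappa)\|\nabla f_g(w)\|$, and (2) follows. We have proved the following result.

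**Theorem 2.** *Let Assumption 1 hold, let $\kappa\in(0,1)$ and let $0<\epsilon\le1/10$. There is a $(\kappa,\epsilon)$-sufficient space $W$ with*
$$\dim W\le D^d\exp\big(C\omega(\log(D/\epsilon))\big),\qquad C=C(d,\gamma,\kappa).$$
*For every load $g$, every critical point of $f_g$ is within $\epsilon$ of $W$.*

### 4.2 The coarse function and worst-case complexity

Evaluating $f_g|_W$ still requires integration on the fine level. We replace it by
$$f_g^H(w)=\tfrac12\|w\|^2+\sum_i\mu_i\Phi(x_i,w(x_i))-\int_\Omega gw,\qquad w\in W,$$
whose quadratic and linear terms can be assembled once.

**Theorem 3.** *Let $W$ be the space constructed for Theorem 2, and let $q\ge1$. There are at most $(2\dim W)^{q+2}$ nodes $x_i$ and weights $\mu_i>0$ such that, for all loads $g$ and all $w\in W$,*
$$\|\nabla f_g(w)\|\le4\gamma^{-1}\|\nabla f_g^H(w)\|+\epsilon/2. \tag{15}$$
*Suppose in addition that $\varphi(x,\cdot)\in C^q(\mathbb R)$ with $|\partial_t^q\varphi|\le L$, and that $d=2$, or $d=3$ and $q\le5$. Then AR$q$, started at $0$ and applied to either $f_g|_W$ or $f_g^H$, produces a point with $\|\nabla f_g(w)\|\le\epsilon$ within $CD^d\epsilon^{-(q+1)/q}$ iterations. Here $C$ depends only on $d,\gamma,\kappa,q,L$ and the parameters of AR$q$.*

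*Proof.* By (E3), $\mathcal S$ has a finite $\gamma\epsilon'$-net in the uniform norm. We can therefore remove one null set from $\Omega$ so that every $u\in\mathcal S$ has approximants $y\in Y$ and $\tilde u\in W$ with
$$|\varphi(u)-y|\le2\epsilon',\qquad|u-\tilde u|\le2\epsilon'$$
at every remaining point.

Let $Z=W+Y$, and let $s$ be the even number in $\{q+1,q+2\}$. Tchakaloff's theorem [3] states that a finite-dimensional space of integrable functions admits an exact rule with positive weights, and with no more nodes than its dimension. Apply it to the span of the products of $s$ elements of $Z$. Since $Z$ contains the constants, the discrete inner product $\langle\cdot,\cdot\rangle_\mu$ agrees on $Z$ with that of $L^2$. The two approximation errors above are at most $\delta$ in both $\|\cdot\|_2$ and $\|\cdot\|_\mu$.

Given $w$, let $\bar\varphi\in Q$ consist of the $\mu$-weighted averages of $\varphi(w)$ over the small cubes. Let $u$ solve (13), and put $e=w-u$. Then $\|w-u\|_\mu\le\|w-\tilde u\|_2+\delta\le\|e\|+2\delta$. Comparing $\varphi(w)$ with $\varphi(u)$, and $\varphi(u)$ with $y$, we get
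$$\Big|\langle\varphi(w),\zeta\rangle_\mu-\int\varphi(u)\zeta\Big|\le\gamma^{-1}(\|e\|+3\delta)\|\zeta\|_2\qquad(\zeta\in Z). \tag{16}$$
For $z\in W$ we have $\int\bar\varphi z=\langle\varphi(w),\Pi z\rangle_\mu$, so (13) gives
$$a(\nabla f_g^H(w)-e,z)=\langle\varphi(w),z-\Pi z\rangle_\mu-\int\varphi(u)(z-\Pi z).$$
By (16) and Lemma 3, $\|\nabla f_g^H(w)-Re\|\le\frac13(\|e\|+3\delta)$. Together with $\|(I-R)e\|\le\delta$, this yields
$$\|e\|\le\tfrac32\|\nabla f_g^H(w)\|+3\delta.$$
Taking $\zeta\in Q$ in (16) shows that $\|\bar\varphi-\Pi\varphi(u)\|_2\le\gamma^{-1}(\|e\|+3\delta)$. Now (14) gives
$$\|\nabla f_g(w)\|\le\|e\|+\gamma^{-1}(2\|e\|+3\delta)\le\gamma^{-1}\big(4\|\nabla f_g^H(w)\|+10\delta\big),$$
which implies (15).

For $z\in W$ with $\|z\|=1$, both $\sum_i\mu_i|z(x_i)|^{q+1}$ and $\int|z|^{q+1}$ are at most $\int(z^2+z^s)$. Under the stated restrictions on $d$ and $q$, Sobolev's inequality bounds this independently of $D$. Hence the $q$-th derivatives of both coarse functions have Lipschitz constants independent of $D$ and $\epsilon$. Both functions vanish at $0$ and are at least $\frac12\|w\|^2-D^{d/2}\|w\|\ge-D^d/2$.

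By [5, Theorem 2.5], AR$q$ reaches gradient norm $\epsilon_H$ from an initial gap $\Delta$ in $O(1+\Delta\epsilon_H^{-(q+1)/q})$ iterations. The constant depends only on $q$, the Lipschitz constant and the algorithmic parameters. Take $\epsilon_H=\kappa\epsilon$ for $f_g|_W$, and $\epsilon_H=\gamma\epsilon/8$ for $f_g^H$. ∎

## 5 Optimality of the dimension

Let $[t]$ be the projection of $t$ onto $[-1,1]$. We take
$$A=I,\qquad\varphi(x,t)=V(x)[t]+\tau e^{[t]},\qquad\|V\|_\infty\le\tfrac1{10},\quad0<\tau\le\tfrac1{10}. \tag{17}$$
Assumption 1 holds and $f_g$ is $\frac12$-strongly convex. Its minimizer satisfies $|u|\le1$, and so solves
$$-\Delta u+(1+V)u+\tau e^u=g.$$

**Theorem 4.** *There are $c,\epsilon_0>0$, depending only on $d$ and $\gamma$, with the following property. For every $\epsilon\le\epsilon_0$ there is a problem of the form (17), with $D\le\log(1/\epsilon)$, for which every $(\kappa,\epsilon)$-sufficient space, for any $\kappa>0$, satisfies*
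$$\log\dim W\ge c\,\big(\log(1/\epsilon)\big)^{\frac{d-1}{2d-1}}.$$
*On a suitable ball, the same bound holds for every space $Y$ with the approximation property of Theorem 1, even for $Q=\{0\}$.*

We first produce $r$ linear responses that remain independent on tiny balls. We then tune $V$ so that the values at $2^{r-1}$ points are prescribed combinations of these responses. The exponentials of the combinations will span a large space.

Below, $k$ is a large integer, constants depend only on $d$ and $\gamma$, and
$$r=k^{d-1},\qquad n=2^{r-1},\qquad h=2^{-r-3},\qquad D=22dk,\qquad\eta=e^{-kr}.$$
Let $B^*$ be the unit ball centred at $(k,\dots,k,D/2)$. We use three facts about analytic functions.

* **(A1)** If $\Delta w=w$ and $|w|\le M$ in $B_\rho(x)$, then for any unit vector $\theta$ the function $s\mapsto w(x+s\theta)$ extends holomorphically to $|s|\le\rho/2$, with bound $CM$. To see this, expand the harmonic function $w(x)\cos x_{d+1}$ in spherical harmonics.
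* **(A2)** Let $F$ be holomorphic for $|s|<5$, with $|F(0)|\ge1$ and $|F|\le M$. Then $\sup_I|F|\ge(|I|/C)^{\log_2M}$ for every interval $I\subset[0,1]$ [16, Lemma 1].
* **(A3)** Let a segment $I$ and a compact set $K$ lie in a domain $O\subset\mathbb C$. There is $c\in(0,1)$ such that $\sup_K|F|\le(\sup_I|F|)^c(\sup_O|F|)^{1-c}$ for all bounded holomorphic $F$ on $O$. This is the two-constants theorem.

### 5.1 Independent responses on small balls

Write $x=(x',x_d)$. For $m\in\{1,\dots,k\}^{d-1}$, let $\phi_m(x')=\prod_{i<d}\sin\frac{\pi m_ix_i}{2k}$, and let $\bar\phi_m$ consist of its averages over unit cubes. For $\xi\in\mathbb R^r$ put
$$g_\xi=\mathbf 1_{\{x_d<1\}}\sum_m\xi_m\bar\phi_m,\qquad w_\xi=\mathcal Kg_\xi=\langle\mathbf w,\xi\rangle .$$
Both functions are bounded by $\sqrt r|\xi|$. By reflection and uniqueness, $w_\xi$ extends to $\mathbb R^{d-1}\times(0,D)$ as a function that is odd and $4k$-periodic in each of the first $d-1$ variables.

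By orthogonality of the discrete sine vectors, the coefficient of $\phi_m$ in the sine series of $\sum_{m'}\xi_{m'}\bar\phi_{m'}$ is $c_m\xi_m$, where
$$c_m=\prod_{i<d}\Big(\frac{\sin(\pi m_i/4k)}{\pi m_i/4k}\Big)^2\ge2^{1-d}.$$
Put $\mu^2=1+\pi^2|m|^2/(4k^2)$, so that $1\le\mu\le C$. Separation of variables shows that the coefficient of $\phi_m$ in $w_\xi(\cdot,D/2)$ is
$$c_m\xi_m\,\frac{(\cosh\mu-1)\sinh(\mu D/2)}{\mu^2\sinh(\mu D)} .$$
Hence $|w_\xi(x^*)|\ge e^{-Ck}|\xi|$ at some point $x^*\in[0,2k]^{d-1}\times\{D/2\}$.

Let $\xi\ne0$, let $B\subset B^*$ be a ball of radius $h/2$, and let $\theta$ point from $x^*$ to its centre. Since $\Delta w_\xi=w_\xi$ in $B_{10dk}(x^*)$, (A1) shows that (A2) applies to
$$F(s)=w_\xi(x^*+dk\,s\,\theta)/w_\xi(x^*)$$
with $M\le e^{Ck}$. The values $s\in[0,1]$ that correspond to points of $B$ form an interval of length at least $h/(2dk)$. As $\log(k/h)\le Cr$, we conclude that
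$$\sup_B|w_\xi|\ge\eta^C|\xi|. \tag{18}$$

### 5.2 Prescribing point values

Choose points $x_1,\dots,x_n$ within distance $1/2$ of the centre of $B^*$ and at mutual distances at least $8h$. Let $\mathbf w^V=(I+\mathcal KV)^{-1}\mathbf w$, so that $\langle\mathbf w^V,\xi\rangle$ solves $(-\Delta+1+V)w=g_\xi$.

**Lemma 4.** *There is $\varrho\in[\eta^C,1]$ with the following property. If $\ell_j\in\mathbb R^r$ and $|\ell_j-\mathbf w(x_j)|\le\varrho$ for all $j$, then some $V$ with $\|V\|_\infty\le1/10$ satisfies $\mathbf w^V(x_j)=\ell_j$ for all $j$.*

*Proof.* Let $G$ be the kernel of $\mathcal K$. For real vectors with $\max_j|\xi^j|=1$, put $S=\sum_jG(x_j,\cdot)\,w_{\xi^j}$. We first show that
$$\|S\|_1\ge\eta^C. \tag{19}$$
Suppose that $|\xi^1|=1$, and move the origin to $x_1$. By (18) there are a unit vector $\theta$ and $s_0\in[h,2h]$ with $|w_{\xi^1}(-s_0\theta)|\ge\eta^C$.

The radial fundamental solution of $-\Delta+1$ is $E(s)=(2\pi)^{-d/2}s^{-\nu}K_\nu(s)$, where $\nu=d/2-1$. On $B_{6h}(0)$, the functions $G(x_1,\cdot)-E(|\cdot|)$, $G(x_j,\cdot)$ for $j>1$, and $w_{\xi^j}$ solve $\Delta w=w$ and are bounded by $\eta^{-C}$. By (A1),
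$$S(s\theta)=E(|s|)\,F_1(s)+F_2(s),\qquad F_1(s)=w_{\xi^1}(s\theta),$$
where $F_1$ and $F_2$ are holomorphic and bounded by $\eta^{-C}$ for $|s|\le3h$.

Continue $\tilde S=EF_1+F_2$ from the positive axis to $s=he^\zeta$, with $|\operatorname{Re}\zeta|<\log3$ and $|\operatorname{Im}\zeta|<4$. It remains bounded by $\eta^{-C}$. Let $\sigma=\sup_{h\le|y|\le2h}|S(y)|$. Applying (A3) in the variable $\zeta$ gives $|\tilde S(s_0e^{i\pi})|\le\sigma^c\eta^{-C}$. On the other hand,
$$\tilde S(s_0e^{i\pi})-S(-s_0\theta)=\big(E(s_0e^{i\pi})-E(s_0)\big)F_1(-s_0).$$
The Bessel identity $K_\nu(se^{i\pi})=e^{-i\pi\nu}K_\nu(s)-i\pi I_\nu(s)$ gives
$$E(se^{i\pi})-E(s)=(2\pi)^{-d/2}s^{-\nu}\Big[\big((-1)^d-1\big)K_\nu(s)-i\pi e^{-i\pi\nu}I_\nu(s)\Big].$$
As $s\downarrow0$, the modulus of this expression tends to a positive limit for even $d$ and to infinity for odd $d$. Therefore $\sigma+\sigma^c\eta^{-C}\ge\eta^C$, and so $\sigma\ge\eta^C$ with a larger constant. Interior estimates give $|\nabla S|\le\eta^{-C}$ for $h/2\le|y|\le3h$, and (19) follows.

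Define $T:L^\infty(\Omega)\to(\mathbb R^r)^n$ by $TV=(\mathcal K(V\mathbf w)(x_j))_j$. The image of the unit ball is convex and symmetric, and its support function at $(\xi^j)_j$ is $\|S\|_1$. By (19) it contains a ball of radius $\eta^C$. Choosing preimages of the coordinate vectors gives a linear right inverse $T^+$ of norm at most $\eta^{-C}$.

Take $V=T^+y$. As long as $\|V\|_\infty\le1/10$, the Neumann series shows that
$$\big(\mathbf w(x_j)-\mathbf w^V(x_j)\big)_j=y+\mathcal E(y),\qquad|\mathcal E(y)|\le\eta^{-C}|y|^2,$$
with $\mathcal E$ continuous. Put $z=(\mathbf w(x_j)-\ell_j)_j$. If $\varrho$ is a sufficiently large fixed power of $\eta$, the map $y\mapsto z-\mathcal E(y)$ is defined on the ball of radius $2\sqrt n\varrho$ and maps it into itself. Brouwer's theorem completes the proof. ∎

### 5.3 Choice of the values

Equip the symmetric tensors of order $r$ on $\mathbb R^r$ with the Frobenius norm. Their dimension is $\binom{2r-1}r\ge n$. By Banach's theorem, the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. This norm is at least the largest entry, so
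$$\max_{|\theta|=1}|\langle P,\theta^{\otimes r}\rangle|\ge r^{-r/2}|P|. \tag{20}$$

Suppose that $\ell_1,\dots,\ell_{j-1}$ have been chosen. Take a unit tensor $P$ orthogonal to their $r$-th tensor powers, and take $\theta$ attaining the maximum in (20). The polynomial
$$s\mapsto\big\langle P,(\mathbf w(x_j)+s\varrho\theta)^{\otimes r}\big\rangle$$
has leading coefficient of modulus at least $\varrho^rr^{-r/2}$. By Chebyshev's extremal property, its modulus reaches $2^{1-r}\varrho^rr^{-r/2}\ge\eta^{Cr}$ on $[-1,1]$. We can thus choose $\ell_j$ within $\varrho$ of $\mathbf w(x_j)$ so that $\ell_j^{\otimes r}$ is at distance at least $\eta^{Cr}$ from the span of the preceding powers.

The product of the singular values of the map $\mathcal My=\sum_jy_j\ell_j^{\otimes r}$ equals the product of these distances. It is therefore at least $\eta^{Crn}$. Since $\|\mathcal M\|\le\sqrt n(2\sqrt r)^r\le\eta^{-Cr}$, it follows that
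$$s_{n/2}(\mathcal M)\ge\eta^{Cr}. \tag{21}$$
Fix the potential $V$ that Lemma 4 provides for these $\ell_j$.

### 5.4 Proof of Theorem 4

For $|\xi|\le\gamma/\sqrt r$, the function $g_\xi$ is a load. Let $u_\xi$ minimize $f_{g_\xi}$. By (1) and the Neumann series,
$$|\langle\mathbf w^V,\xi\rangle|\le1,\qquad\|u_\xi-\langle\mathbf w^V,\xi\rangle\|_\infty\le4\tau.$$
Let $\chi_j$ be a standard mollifier supported in $B_\tau(x_j)$, and define
$$\lambda_j(v)=-\tau^{-1}\int v\,(-\Delta+1+V)\chi_j .$$
These functionals have norm at most $C\tau^{-3-d/2}$ on $L^2(B^*)$. The load vanishes on $B^*$, so the equation and (E3) give
$$\lambda_j(u_\xi)=\int\chi_je^{u_\xi}=e^{\langle\ell_j,\xi\rangle}+O(\tau^\alpha). \tag{22}$$

Let $\epsilon\le\tau^{4+d}$. Suppose that a space $X$ of dimension less than $n/2$ approximates all the $u_\xi$ within $C\epsilon$ in $L^2(B^*)$. By (21), there is a unit vector $y$ orthogonal to $\{(\lambda_j(v))_j:v\in X\}$ with $|\mathcal My|\ge\eta^{Cr}$. By (22), the entire function
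$$F(s)=\sum_jy_je^{s\langle\ell_j,\xi\rangle}$$
is bounded by $C\sqrt n\,\tau^\alpha$ on $[-1,1]$. It is bounded by $e^2\sqrt n$ for $|s|<2$. Fact (A3) and Cauchy's estimate give
$$|\langle\mathcal My,\xi^{\otimes r}\rangle|=|F^{(r)}(0)|\le C\,r!\,\sqrt n\,\tau^c\le\eta^{-Cr}\tau^c .$$
By (20), the left-hand side is at least $(\gamma/r)^r|\mathcal My|\ge\eta^{Cr}$ for some admissible $\xi$. This is a contradiction if $\tau=\eta^{C_3r}$ with $C_3$ large enough. With this $\tau$, every such space $X$ has dimension at least $2^{r-2}$.

Now let $W$ be $(\kappa,\epsilon)$-sufficient. The minimizer $w$ of $f_{g_\xi}$ over $W$ satisfies $R\nabla f_{g_\xi}(w)=0$. Definition 1 gives $\|\nabla f_{g_\xi}(w)\|\le\epsilon$, and strong convexity gives $\|w-u_\xi\|\le2\epsilon$. Thus the bound applies to $W$. It also applies to the spaces $Y$ of Theorem 1, since the $u_\xi$ satisfy (7) with zero right-hand side on the double of $B^*$.

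The condition $\epsilon\le\tau^{4+d}$ reads $\log(1/\epsilon)\ge(4+d)C_3k^{2d-1}$. Take the largest $k$ that satisfies it. For small $\epsilon$ we then have $D\le\log(1/\epsilon)$ and
$$r=k^{d-1}\ge c\,\big(\log(1/\epsilon)\big)^{\frac{d-1}{2d-1}},$$
which proves the theorem. ∎

## 6 Conclusions

For the energies of Assumption 1, fine-level steps can be removed from the methods of [6] by a linear coarse space with $(D/\epsilon)^{o(1)}$ unknowns per unit volume. Theorems 2 and 4 determine the worst-case exponent of the logarithm of this number: it is $1/3$ in two dimensions and $2/5$ in three. The upper bound allows rough diffusion coefficients and nonconvexity, while the lower bound needs neither. A rough potential and a weak exponential term already force this rate.

The results concern the size of the coarse level. We have not bounded the cost of computing it or localized its basis. In two dimensions, a factor $(\log\log(1/\epsilon))^{1/3}$ remains between the bounds on the logarithm of the dimension.

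## Appendix A. Proof of Lemma 3

Poincaré's inequality on each cube gives $\|z-\Pi z\|_2\le H\gamma^{-1/2}\|z\|$. This proves the first estimate for small $H$. The second follows from the first, because $a(\mathcal K(I-\Pi)y,z)=\int y(z-\Pi z)$.

For the third, let $\|y\|_\infty\le1$ and $z=\mathcal K(I-\Pi)y$. By (1), $|z|\le2$ and $|\mathcal Lz|\le4$. Odd reflection and (E3) show that $z$ is $\alpha$-Hölder continuous on $\overline\Omega$, with a constant independent of $D$ and $H$.

Fix $x_0\in\Omega$, let $\chi=e^{-\gamma|x-x_0|}$, and test the equation for $z$ with $\chi z$. Young's inequality gives
$$|z\,A\nabla z\cdot\nabla\chi|\le\chi\,A\nabla z\cdot\nabla z+\tfrac\gamma4\chi z^2,$$
and hence
$$\tfrac12\int\chi z^2\le\int y\,(I-\Pi)(\chi z)\le CH^\alpha\int\chi\le CH^\alpha .$$
Here we used that the oscillation of $\chi z$ on a small cube is at most $CH^\alpha$ times the minimum of $\chi$ there.

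If $|z(x_0)|>\gamma$, Hölder continuity bounds $\int\chi z^2$ from below by a positive constant depending only on $d$ and $\gamma$. This is impossible for small $H$. ∎
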